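# Non-Negative Consumption in Network Cournot Markets under DC Load Flow: Admissible Topologies and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network Cournot game of Como, Fagnani, Massai, and Vanelli, a system operator maximizing the Walrasian welfare moves a good among $m$ markets over $l$ links. If the markets share a choke price and flows can be routed freely, the operator never assigns a negative consumption. We determine how far this guarantee extends to DC load flow.

First, a graph admits reactances and positive symmetric capacities that preserve the guarantee if and only if each of its blocks, with parallel links merged, is a cycle or a complete graph minus a matching. Second, when every inverse demand is $1-z$, equilibrium consumption is at least $-(\sqrt{m-1}-1)/2$. Rings approach this bound, and planar networks of degree three with identical lines attain its order. Third, we consider restoring the guarantee by confining the operator to a fixed convex set of feasible dispatches. For identical lines and affine demands, the best such set loses a factor $\Theta(\sqrt l)$ of equilibrium welfare in the worst case over networks and instances. On the square torus the worst-case factor is $\Theta(\log m)$.

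**Index terms.** Game theory, network systems, electricity markets, DC load flow.

## I. Introduction

Models of electricity markets often combine Cournot producers with a system operator (SO) that dispatches their output through a constrained network [1], [3], [4]. A meaningful dispatch cannot take from a market more than is available there. Imposing this as a constraint, however, makes the SO's action set depend on the producers' actions and leads to generalized Nash equilibria.

Como, Fagnani, Massai, and Vanelli [1] show that the constraint can sometimes be dropped. If all markets have the same choke price and flows obey only Kirchhoff's first law, every best response of a welfare-maximizing SO yields non-negative consumption [1, Theorem 4]. They also show that this can fail under DC load flow, where Kirchhoff's second law holds as well [1, Section IV-B]. Their counterexample has four markets, unequal demands, unequal lines, and one-way links. It leaves open whether the failure can be avoided by a good choice of line parameters, how large it can be, and whether it can be repaired cheaply.

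Our contributions answer these three questions.

* With positive symmetric capacities, some choice of line parameters preserves the guarantee exactly when every block is a cycle or a complete graph minus a matching. Such choices have positive measure exactly when every block is complete (Theorem 1).
* With inverse demand $1-z$ in all $m\ge3$ markets, the infimum of equilibrium consumption over all DC networks is exactly $-(\sqrt{m-1}-1)/2$. The order $\sqrt m$ persists on planar networks of degree three with identical lines (Theorem 2).
* With $l$ identical lines and affine demands, a fixed convex restriction of the SO's actions restores the guarantee and loses at most a factor $\sqrt l+1$ of welfare. On some instances every such restriction loses a factor $\sqrt l/6$, although the unrestricted equilibrium has positive consumption everywhere (Theorem 3). On the square torus the optimal factor is $\Theta(\log m)$ (Theorem 4).

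*Related work.* Network Cournot competition without a SO is studied in [2], [5]. The SO appears as a simultaneous player in [3], which does not constrain the sign of consumption, and in [4], which does and proves existence of generalized equilibria for the Walrasian welfare. The closest results to ours are the sufficient condition and the counterexample of [1].

Price anomalies caused by loops are well known. Wu, Varaiya, Spiller, and Oren [6] give several, and prove that the merchandising surplus is non-negative, a fact that we use. The spreading of prices around a congested loop is called the spring washer effect [7]. Our ring construction is an extremal instance of it.

Two of our tools come from other fields. Lemma 3 adapts the invariance criterion of Brezis [8] and Barthélemy [9] for convex energies; see also [10]. The norm $\|H\|_\infty$ of Section V, its behavior on lattices, and the parallel-path graph on which it has order $\sqrt l$ are familiar from electrical routing [11]–[13]. In our terms, those results concern one restriction of the SO, namely a uniformly derated transport network. Our lower bounds hold for every convex restriction that guarantees non-negative consumption.

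*Structure of the paper and notation.* Section II gives the model and preliminary lemmas. Section III classifies topologies, Section IV bounds negative consumption, and Section V bounds the cost of excluding it. Section VI treats the square torus, and Section VII concludes.

Transposition is denoted by a prime, the all-one vector by $\mathbb 1$, and the $j$-th unit vector by $\delta^{(j)}$. The symbols $\wedge$ and $\vee$ denote entrywise minimum and maximum. We write $\|\cdot\|$ for the Euclidean norm and $\|H\|_\infty$ for the largest absolute row sum of a matrix $H$.

## II. Model and problem statement

### A. Market network

The markets $\mathcal M=\{1,\dots,m\}$, $m\ge2$, are the nodes of a connected graph with $l$ arbitrarily oriented links. Parallel links are allowed and self-loops are not. Column $k$ of the incidence matrix $B$ has $+1$ at the head of link $k$ and $-1$ at its tail. Link $k$ has reactance $u_k>0$ and capacities $c_k^+,c_k^-\ge0$ in its two directions.

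Let $D$ be diagonal with $D_{kk}=1/u_k$, and let $L=BDB'$. Phase angles $\theta\in\mathbb R^m$ induce the flow $f=DB'\theta$ and the net imports $r=Bf=L\theta$. The feasible net imports under DC load flow and under free routing are, respectively,
$$\mathcal R=\{L\theta:\ -c^-\le DB'\theta\le c^+\},\qquad \mathcal T=\{Bf:\ -c^-\le f\le c^+\}.$$
In the notation of [1], these correspond to $H=DB'L^\dagger B$ and $H=I$. Capacities are *symmetric* if $c^+=c^-=c$. The network has *identical lines* if all reactances equal $1$ and all capacities have the same positive value.

A *dispatch set* is a compact convex set $\mathcal S\subseteq\{r:\mathbb 1'r=0\}$ containing $0$. Both $\mathcal R$ and $\mathcal T$ are dispatch sets. The support function
$$J_{\mathcal S}(p)=\max_{r\in\mathcal S}p'r$$
is non-negative, sublinear, and unchanged when a multiple of $\mathbb 1$ is added to $p$.

### B. Producers and system operator

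In a network Cournot game with a SO (NCGSO) and dispatch set $\mathcal S$, each producer $i$ chooses quantities $x_{ij}\ge0$ for the markets it can access, and $x_{ij}=0$ elsewhere. Simultaneously, the SO chooses $r\in\mathcal S$. Production, consumption, and prices are
$$q_j=\sum_i x_{ij},\qquad z=q+r,\qquad p_j=\Phi_j(z_j).$$
Producer $i$ maximizes $\sum_jx_{ij}\Phi_j(z_j)-\Psi_i(x_i)$. The SO maximizes the Walrasian welfare
$$\omega(x,r)=\sum_j\int_0^{z_j}\Phi_j(s)\,\mathrm ds-\sum_i\Psi_i(x_i).$$
We keep the standing assumption of [1].

**Assumption 1.** Each cost $\Psi_i$ is continuous, convex, and strictly increasing, with $\Psi_i(0)=0$. Each inverse demand $\Phi_j:\mathbb R\to\mathbb R$ is continuous, concave, and strictly decreasing, and vanishes at a positive point.

The welfare is differentiable and strictly concave in $r$. Hence the SO has a unique best response, characterized by
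$$p'r=J_{\mathcal S}(p).\tag{1}$$
Moreover, at every (pure) Nash equilibrium,
$$q_j>0\ \Longrightarrow\ p_j>0,\tag{2}$$
since a producer selling at a non-positive price gains by leaving that market.

An *affine instance* consists of a set of producers and inverse demands $\Phi_j(z_j)=a_j-\beta_jz_j$ with $a_j,\beta_j>0$. The next lemma is [1, Theorem 2], stated for a general dispatch set.

**Lemma 1.** For an affine instance and any dispatch set, the unique Nash equilibrium is the maximizer of
$$P(x,r)=\omega(x,r)-\tfrac12\sum_{i,j}\beta_jx_{ij}^2 .$$

*Proof.* As computed in [1], each player's utility differs from $P$ by a term independent of that player's action. The function $P$ is strictly concave and tends to $-\infty$ as $x$ grows. It thus has a unique maximizer, which is an equilibrium. Conversely, $P$ is a differentiable concave function minus $\sum_i\Psi_i(x_i)$. Summing the players' first-order inequalities at an equilibrium therefore gives the first-order condition for a global maximum. ∎

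All our equilibria are built as follows.

**Lemma 2.** Fix affine inverse demands, a nonzero $q\ge0$, and $r\in\mathcal S$ satisfying (1) and (2). In each market with $q_j>0$, place $\nu$ producers that sell only there, with constant marginal cost $\gamma_j=p_j-\beta_jq_j/\nu$. For all large $\nu$, Assumption 1 holds and the equilibrium has production $q$ and dispatch $r$.

*Proof.* By (2), $\gamma_j>0$ for large $\nu$. If all producers in market $j$ sell $q_j/\nu$, each has a concave profit with derivative $p_j-\beta_jq_j/\nu-\gamma_j=0$. The SO is best responding by (1). ∎

### C. Safe dispatch sets

**Definition 1.** A dispatch set is *safe* if the SO's best response gives $z\ge0$ for every $q\ge0$ and all inverse demands with a common choke price $\Phi_1(0)=\dots=\Phi_m(0)$.

In this terminology, [1, Theorem 4] says that $\mathcal T$ is safe.

**Lemma 3.** For a dispatch set $\mathcal S$ and any fixed slopes $\beta_j>0$, the following are equivalent:

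(a) $\mathcal S$ is safe;

(b) for $\Phi_j(z_j)=a-\beta_jz_j$, the SO's best response gives $z\ge0$ for every $q\ge0$;

(c) $J_{\mathcal S}(p\wedge t)\le J_{\mathcal S}(p)$ for all $p\in\mathbb R^m$ and $t\in\mathbb R$.

*Proof.* Write $J=J_{\mathcal S}$. Clearly (a) implies (b).

Assume (b). It suffices to prove (c) for $t=0$. Let $\Lambda$ be diagonal with entries $\beta_j$. For $s>0$, put $q=-s\Lambda^{-1}(p\wedge0)\ge0$, and let $r$ be the best response. By (1), $J(-\Lambda z)=-z'\Lambda r$. Wherever $p_j>0$ we have $q_j=0$, so $r_j=z_j\ge0$. Hence
$$sJ(p)\ge s\,p'r\ge-q'\Lambda r=-z'\Lambda r+r'\Lambda r\ge J(-\Lambda z)\ge sJ(p\wedge0)-J(\Lambda r).$$
The last step uses $-\Lambda q=-\Lambda z+\Lambda r$ and sublinearity. Since $J(\Lambda r)$ is bounded on $\mathcal S$, dividing by $s$ and letting $s\to\infty$ gives (c).

Assume (c). Let $r$ be a best response, with prices $p$ and common choke price $a$. Then $(p\wedge a)'r\le J(p\wedge a)\le J(p)=p'r$, so
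$$\sum_{j:\,p_j>a}(p_j-a)\,r_j\ge0 .$$
Now $p_j>a$ exactly when $z_j<0$, and in that case $r_j\le z_j<0$. The sum must therefore be empty, which proves (a). ∎

**Remark 1.** The best response in (b) does not depend on $a$. If $\mathcal S$ is not safe, take $q$ violating (b), take $a$ so large that all prices are positive, and apply Lemma 2. Thus every unsafe set produces negative consumption at the unique Nash equilibrium of some game, even one with identical affine demands.

## III. Topologies that admit non-negative consumption

A *block* is a maximal connected subgraph without a cut node. A pair of adjacent markets can be a block, and is then a complete graph. In describing the shape of a graph we merge parallel links.

### A. Distance functions

Replace each link $k$ by an arc of length $u_kc_k^+$ from its tail to its head and a reverse arc of length $u_kc_k^-$. Let $d(v,w)$ be the shortest-path distance and $d_v=d(v,\cdot)$. Angles $\theta$ respect the capacities exactly when
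$$\theta_w-\theta_v\le d(v,w)\qquad\text{for all }v,w.\tag{3}$$
In particular, $\theta=d_v$ is feasible. Distances between markets of one block are realized within that block. We write $L_K$ for the Laplacian of the links of a block $K$, and restrict vectors to $K$ when applying it.

**Lemma 4.** The set $\mathcal R$ is safe if and only if
$$(L_Kd_v)_w\ge0\qquad\text{for every block $K$ and all distinct }v,w\in K.\tag{4}$$

*Proof.* Blocks are joined at cut nodes in a tree pattern, so feasible angles on the blocks can be glued together after adding constants. Hence $J_{\mathcal R}$ is the sum of the support functions of the blocks. Also, a vector on one block extends to $\mathcal M$ so as to be constant on each other block. Thus Lemma 3(c) holds for the network if and only if it holds for every block, and we may assume that there is only one block.

Suppose that $\mathcal R$ is safe. Fix $v\ne w$ and solve $Lg=\delta^{(w)}-\delta^{(v)}$. Since $g'L\theta=\theta_w-\theta_v$, the vector $r=Ld_v$ attains $J_{\mathcal R}(g)$ by (3).

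We claim that $w$ is the only maximizer of $g$. If $j\ne w$ is a maximizer, then $0\le(Lg)_j\le0$, so $j\ne v$ and all neighbors of $j$ are maximizers. The graph stays connected after deleting $w$, so this property propagates to $v$, a contradiction. Now let $t=\max_{j\ne w}g_j<g_w$. Lemma 3(c) gives $(g\wedge t)'r\le g'r$, that is, $(g_w-t)r_w\ge0$. This proves (4).

Conversely, assume (4). We verify Lemma 3(b) with unit slopes. Let $r=L\theta$ be the best response to $q\ge0$. If $z$ is constant, then $z\ge0$ because $\mathbb 1'z=\mathbb 1'q$. Otherwise, choose a maximizer $w$ of $p$ that has a neighbor with a lower price. Then $(Lp)_w>0$.

By (1), $\theta$ maximizes $(Lp)'\theta$, so $\theta_w$ cannot be increased feasibly. Hence $\theta_w-\theta_v=d(v,w)$ for some $v\ne w$. By (3), $\theta_w-\theta_j\ge d(v,w)-d(v,j)$ for all $j$. Therefore $\min_jz_j=z_w\ge r_w\ge(Ld_v)_w\ge0$. ∎

**Example 1.** A ring without parallel links, whose capacities all have one positive value, is safe for all reactances. Indeed, under the angles $d_v$, each market $w\ne v$ receives a full-capacity flow on one link and sends at most as much on the other.

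### B. Classification

Call two nodes *opposite* if they are non-adjacent and deleting both leaves a connected graph.

**Lemma 5.** Let $K$ be a simple 2-connected graph in which every node has at most one opposite. Then $K$ is a cycle or a complete graph minus a matching.

*Proof.* If no pair of nodes separates $K$, all non-adjacent pairs are opposite, so they form a matching.

Otherwise, let $\{s_1,s_2\}$ be a separating pair, and let $C_1,C_2,\dots$ be the components left by its deletion. By 2-connectivity, each component is adjacent to both $s_1$ and $s_2$. We use the following fact.

$(*)$ *If $v$ and $w$ lie in different components and some $s_1$–$s_2$ path avoids both, then they are opposite.*

Indeed, each component loses at most one node. By 2-connectivity, each of its other nodes can still reach $s_1$ or $s_2$ through it. The nodes $s_1$ and $s_2$ remain connected to each other, which proves $(*)$.

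If there were three components, $(*)$ would make a node of $C_1$ opposite to nodes of both $C_2$ and $C_3$. So there are two. If $s_1$ and $s_2$ are adjacent, $(*)$ forces both components to be single nodes, and $K$ is the complete graph on four nodes minus an edge. We may therefore assume that no separating pair is adjacent.

Let $\Pi_1,\Pi_2$ be shortest $s_1$–$s_2$ paths through $C_1,C_2$, respectively. They have no chords, so $K$ is a cycle if they cover all nodes. Suppose instead that, say, $v\in C_1$ is not on $\Pi_1$. By $(*)$, $v$ is opposite to every node of $C_2$. It is therefore the only node of $C_1$ off $\Pi_1$, and all its neighbors lie on $\Pi_1$.

If two of these neighbors were non-consecutive on $\Pi_1$, rerouting through $v$ would avoid another node of $C_1$. That node would also be opposite to every node of $C_2$, which is impossible. So $v$ has exactly two neighbors, and they are consecutive. They form an adjacent pair separating $v$ from $C_2$, a contradiction. ∎

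**Theorem 1.** Fix a connected graph. Let $\Sigma\subseteq(0,\infty)^{2l}$ be the set of reactances and positive symmetric capacities $(u,c)$ for which $\mathcal R$ is safe. Then:

(i) $\Sigma\ne\emptyset$ if and only if every block is a cycle or a complete graph minus a (possibly empty) matching;

(ii) $\Sigma$ has nonempty interior if every block is complete, and has Lebesgue measure zero otherwise;

(iii) $\Sigma=(0,\infty)^{2l}$ if and only if the graph is a tree, up to parallel links.

*Proof.* (i) Let $(u,c)\in\Sigma$, so that $d$ is a metric. Let $v,w$ be non-adjacent markets of a block $K$. The function $d_v+d_w$ has minimum $d(v,w)$, and attains it at an interior node of a shortest $v$–$w$ path. At any minimizer $j\in K\setminus\{v,w\}$ we have $(L_K(d_v+d_w))_j\le0$. Together with (4), this gives
$$(L_Kd_v)_j=(L_Kd_w)_j=0,\tag{5}$$
and all neighbors of $j$ in $K$ are then minimizers too.

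If $v$ and $w$ are opposite in $K$, it follows that $d_v+d_w=d(v,w)$ throughout $K$. Then $w$ is the unique market of $K$ farthest from $v$. So each market has at most one opposite, and Lemma 5 applies to every block with at least three markets.

Conversely, suppose that the blocks have the stated form. For each link $k$, let $u_k$ be the number of links joining its endpoints, and let $c_k=1/u_k$. Then $d$ is the hop distance and $L_K$ is the Laplacian of the underlying simple graph. We check (4) for $w\ne v$.

* In a cycle, one neighbor of $w$ is one step closer to $v$, and the other is at most one step farther.
* In a complete graph minus a matching, suppose first that $w$ is adjacent to $v$. Then $v$ contributes $1$ to $(L_Kd_v)_w$, at most one neighbor contributes $-1$, and the others contribute $0$. If $w$ is not adjacent to $v$, all its neighbors are closer to $v$.

Thus $\mathcal R$ is safe by Lemma 4.

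(ii) If all blocks are complete, the parameters just chosen give $(L_Kd_v)_w=1$ in (4). By continuity, (4) holds in a neighborhood.

Otherwise, use the coordinates $1/u_k$ and $u_kc_k$ on the parameter space, in which $\Sigma$ is closed. Fixing the lengths $u_kc_k$ fixes $d$. Choose non-adjacent $v,w$ in a block and an interior node $j$ of a shortest path between them. Then $(L_Kd_v)_j=0$ is a linear equation in the variables $1/u_k$. It is nontrivial, because the link by which the path enters $j$ has a positive coefficient. By (5) and Fubini's theorem, $\Sigma$ has measure zero.

(iii) Condition (4) always holds in a block with two markets. In a larger block, choose adjacent markets $v,w$. Take all reactances equal to $1$, capacity $\varepsilon<1/l$ on the links between $v$ and $w$, and capacity $1$ elsewhere. Then $d(v,w)=\varepsilon$, while $w$ has another neighbor in the block at distance at least $1$ from $v$. So $(L_Kd_v)_w\le l\varepsilon-1<0$. ∎

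**Example 2.** A ring of five markets with one chord is unsafe for all reactances and positive symmetric capacities. The same is true of every planar network having a block with at least seven markets that is not a cycle. Indeed, a complete graph on $s\ge7$ nodes minus a matching has at least $s(s-2)/2>3s-6$ edges.

**Remark 2.** Symmetry cannot be dropped from Theorem 1(i): every graph is safe for some positive asymmetric capacities. Take a rooted spanning tree with unit reactances. Give each tree link between depths $k-1$ and $k$ capacity $m^k$ toward the root and $m^{-k}$ away from it. Give all other links capacity $1$ and reactance $U$.

For large $U$, the angles $d_v$ do not depend on $U$ and saturate all tree links away from $v$. Consider $w\ne v$ of depth $k$, in a block containing $v$. On the tree links of that block, $w$ either receives $m^{-k}$ and sends at most $(m-1)m^{-k-1}$, or receives $m^{k+1}$ and sends less than $m^k+1$. In both cases its net import is positive. The other links carry $O(1/U)$, so (4) holds for large $U$.

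## IV. The size of negative consumption at equilibrium

We now let all markets have the same affine demand. We normalize it to $1-z$, so that each market consumes one unit at price zero.

**Theorem 2.** Consider NCGSOs with $\Phi_j(z_j)=1-z_j$ in all $m$ markets.

(i) For every dispatch set and all producers satisfying Assumption 1, the Nash equilibrium satisfies
$$\min_jz_j\ge-\frac{\sqrt{m-1}-1}{2}.\tag{6}$$

(ii) For every $m\ge3$, equilibria on DC rings with positive symmetric capacities come arbitrarily close to equality in (6).

(iii) For infinitely many $m$, there is a game on a planar DC network with identical lines and maximum degree three whose equilibrium has $\min_jz_j\le-\sqrt m/35$.

*Proof.* (i) Let $p_*$ be the minimum of $1$ and the prices of the markets with $q_j>0$. By (2), $p_*>0$. By (1), $p'r\ge0$, so $p'z\ge p'q\ge p_*\mathbb 1'q=p_*\mathbb 1'z$. This says that $\sum_j(p_j-p_*)(1-p_j)\ge0$, or equivalently
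$$\sum_j\Big(p_j-\frac{1+p_*}2\Big)^2\le m\,\frac{(1-p_*)^2}4 .$$
If $p_*=1$, then $z=0$. Otherwise $p_*=p_v$ for some market $v$, which has $z_v>0$ and contributes $(1-p_*)^2/4$ to the sum. For $j\ne v$ we obtain
$$z_j=1-p_j\ge\frac{1-p_*}2\big(1-\sqrt{m-1}\big),$$
which implies (6).

(ii) Fix $\bar p$ with $1<\bar p<(1+\sqrt{m-1})/2$. Choose $p_1<\dots<p_m$ with $p_1=\varepsilon$, $p_m=\bar p$, and all other entries within $\varepsilon$ of $1/2$. Put $z=\mathbb 1-p$, $q=(\mathbb 1'z)\delta^{(1)}$, and $r=z-q$. As $\varepsilon\to0$,
$$\mathbb 1'z\to\frac m2+1-\bar p>0,\qquad p'r=\sum_j(p_j-p_1)(1-p_j)\to\frac{m-1}4-\Big(\bar p-\frac12\Big)^2>0 .$$
Fix $\varepsilon>0$ so small that both quantities are positive.

For $j<m$, join $j$ to $j+1$ by a link of reactance $p_{j+1}-p_j$. Close the ring with a link $e$ from $1$ to $m$ of reactance $p_m-p_1$. Then $Lp=2(\delta^{(m)}-\delta^{(1)})$. Hence, for all angles $\theta$, the quantity $p'L\theta$ equals $2u_e$ times the flow on $e$.

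In particular, the DC flow $f$ realizing $r$ has $f_e>0$. Set $c_e=f_e$ and $c_k=|f_k|+1$ for $k\ne e$. Then (1) and (2) hold, and Lemma 2 gives an equilibrium with $z_m=1-\bar p$. It remains to let $\bar p$ approach its upper limit.

(iii) *The network.* Let $N=2^h$. Take a left and a right complete binary tree of depth $h$, and add a link $e$ from the left root to the right root. Join each pair of corresponding leaves by a cross path of six links. Attach to each of the $2N$ leaves a pendant path of $N$ new markets. This network is planar, has maximum degree three, and has $m=2N^2+9N-2$ markets. All reactances equal $1$.

*The prices.* Let $g$ equal $2^{-k}+2/N$ at depth $k$ of the right tree and $3/N$ on the right pendant paths. Give $g$ the opposite values on the left, and interpolate linearly on the cross paths. Direct computation gives
$$Lg=(3+4/N)B\delta^{(e)},\qquad \mathbb 1'g=0,\qquad \|g\|^2=22+O(h/N).$$
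In the last expression, the pendant paths contribute $18$ and the trees contribute $4+O(h/N)$.

Let $q$ equal $1/2$ on the $N^2$ left pendant markets and $0$ elsewhere. Put
$$z=\frac{N^2}{2m}\mathbb 1-\frac N{24}\,g,\qquad r=z-q,$$
and note that $\mathbb 1'r=0$ and $N^2/(2m)=1/4+O(1/N)$.

*The flows.* Let $f$ be the DC flow realizing $r$. Then
$$(3+4/N)f_e=g'r=\frac{3N}2-\frac N{24}\|g\|^2,\qquad\text{so}\qquad f_e=\frac{7N}{36}+O(h).$$
By symmetry, the $2^k$ links between depths $k-1$ and $k$ of one tree carry equal flows. At depth $s$, the entries of $r$ are $N2^{-s}/24+O(1)$ on the left and $-N2^{-s}/24+O(1)$ on the right. Flow conservation over depths $0,\dots,k-1$ shows that each of these links carries
$$2^{-k}(f_e+kN/24)+O(1),\tag{7}$$
toward the root on the left and away from it on the right. Since $k2^{-k}\le1/2$, this is at most $17N/144+O(h)$ in absolute value.

On the pendant markets, $r_j=\pm1/8+O(1/N)$, so pendant links carry at most $N/8+O(1)$. At $k=h$, expression (7) is $O(h)$, and $r_j=O(1)$ on the cross paths. Hence cross links carry $N/8+O(h)$. Thus $|f_k|<f_e$ for all $k\ne e$ when $h$ is large.

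*The equilibrium.* Give every link capacity $f_e$. The price vector $p=\mathbb 1-z$ is a constant plus $Ng/24$, so $p'L\theta$ is a positive multiple of the flow on $e$. Hence (1) holds. Producing markets have price $5/8+O(1/N)$, so (2) holds and Lemma 2 applies. The right root consumes $-N/24+O(1)$. Since $N\sim\sqrt{m/2}$ and $24\sqrt2<35$, this is below $-\sqrt m/35$ for large $h$. ∎

## V. The welfare cost of restoring non-negativity

When $\mathcal R$ is unsafe, one can still avoid generalized equilibria by confining the SO to a safe dispatch set $\mathcal S\subseteq\mathcal R$. This covers reduced line ratings, transport models inscribed in $\mathcal R$, and any other fixed convex constraints that allow the zero dispatch. For an affine instance, let $W(\mathcal S)$ be the welfare at the equilibrium with dispatch set $\mathcal S$.

In this section and the next, lines are identical, $H=B'L^\dagger B$, and $\operatorname{diam}$ is the hop diameter of the graph. Our lower bounds rest on the following construction.

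**Lemma 6.** Consider a network with identical lines of capacity $1$ and a link $e$ with tail $v$. Let $g$ be any solution of $Lg=B\delta^{(e)}$, and put $\varphi=(-g)\vee0$ and $r=Ld_v$. There is an affine instance with a common choke price whose equilibrium for $\mathcal R$ has $z>0$, and for which
$$W(\mathcal R)\ge-\varphi'r,\qquad W(\mathcal S)\le\tfrac43+\tfrac12\varphi'(r\vee0)\quad\text{for every safe }\mathcal S\subseteq\mathcal R .$$

*Proof.* We first check that $(L(g\wedge0))_j\ge0$ for $j\ne v$. If $g_j\ge0$, then $j$ maximizes $g\wedge0$. If $g_j<0$, truncation keeps the value at $j$ and does not raise those of its neighbors, so $(L(g\wedge0))_j\ge(Lg)_j\ge0$.

Feasible angles with $\theta_v=0$ satisfy $\theta\le d_v$. It follows that $r=Ld_v$ attains $J_{\mathcal R}(g\wedge0)=J_{\mathcal R}(-\varphi)$. On the other hand, $g'L\theta$ is the flow on $e$. So Lemma 3(c) gives, for every safe $\mathcal S\subseteq\mathcal R$,
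$$J_{\mathcal S}(-\varphi)\le J_{\mathcal S}(g)\le J_{\mathcal R}(g)\le1.\tag{8}$$

For $0<\varepsilon<1$, let $a=1+\max_j\varphi_j$ and
$$p=(a-\varepsilon)\mathbb 1-\varphi,\qquad z=(r\vee0)+\varepsilon\mathbb 1,\qquad q=z-r,\qquad \beta_j=\frac{\varphi_j+\varepsilon}{z_j}.$$
All these quantities are positive, and $a-\beta_jz_j=p_j$. Thus (1) and (2) hold for $\mathcal R$, and we take the producers given by Lemma 2.

The welfare of any outcome with production $\tilde q$, dispatch $\tilde r$, and consumption $\tilde z$ equals
$$\sum_j\Big((a-p_j)\tilde z_j-\frac{\beta_j}2\tilde z_j^2\Big)+p'\tilde r+\sum_j\frac{\beta_jq_j}{\nu}\,\tilde q_j.\tag{9}$$
At $(q,r,z)$ both sums are non-negative, so $W(\mathcal R)\ge p'r=-\varphi'r$.

Now evaluate (9) at the equilibrium for a safe $\mathcal S\subseteq\mathcal R$. The first sum is maximized by $\tilde z=z$. It is thus at most $\frac12\sum_j(\varphi_j+\varepsilon)z_j$, which tends to $\frac12\varphi'(r\vee0)$ as $\varepsilon\to0$. The middle term is at most $1$ by (8).

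Finally, by (2), $\tilde q_j>0$ implies $\tilde z_j<a/\beta_j$. Since $|\tilde r_j|\le l$, we get $\tilde q_j\le a/\beta_j+l$. The last sum therefore tends to $0$ as $\nu\to\infty$, uniformly in $\mathcal S$. Choosing $\varepsilon$ small and then $\nu$ large proves the claim. ∎

**Theorem 3.**

(i) Consider a DC network with $l$ identical lines, and let $\rho=\operatorname{diam}\wedge\|H\|_\infty$. Then $\rho\le\sqrt l$, and there is a safe dispatch set $\mathcal S\subseteq\mathcal R$ such that, for every affine instance,
$$W(\mathcal R)\le(\rho+1)\,W(\mathcal S).$$

(ii) For infinitely many $l$, there are a planar DC network with $l$ identical lines and an affine instance with a common choke price such that the equilibrium for $\mathcal R$ has $z>0$ and, for every safe dispatch set $\mathcal S\subseteq\mathcal R$,
$$W(\mathcal R)\ge\frac{\sqrt l}6\,W(\mathcal S).$$

*Proof.* (i) The matrix $H$ is a nonzero orthogonal projection. Its rows have Euclidean norm at most $1$, and $1\le\|H\|_\infty\le\sqrt l$. Let $c$ be the common capacity. We find a safe set with $\mathcal S\subseteq\mathcal R\subseteq\rho\mathcal S$.

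If $\rho=\|H\|_\infty$, take $\mathcal S=\mathcal T/\rho$. Its support function $(c/\rho)\sum_k|(B'p)_k|$ satisfies Lemma 3(c). The DC flow realizing $By$ is $Hy$, so $\mathcal S\subseteq\mathcal R\subseteq\mathcal T=\rho\mathcal S$.

If $\rho=\operatorname{diam}$, take $\mathcal S=\{L\theta:\theta\in[0,c]^m\}$. Both inclusions follow from (3). To verify Lemma 3(b) with unit slopes, suppose that $z$ is not constant, and choose a maximizer $w$ of $p$ with $(Lp)_w>0$. By (1), $\theta_w=c$, so $\min_jz_j=z_w\ge r_w\ge0$.

Let $(x,r)$ be the equilibrium for $\mathcal R$, and write $W=W(\mathcal R)$ and $V=\sum_{i,j}\beta_jx_{ij}^2$. The welfare is concave and vanishes at the origin, so
$$P(sx,sr)\ge sW-s^2V/2,\qquad 0\le s\le1.\tag{10}$$
By Lemma 1, the left side is at most $W-V/2$. This gives $W\ge(1+s)V/2$ for $s<1$, and hence $W\ge V$. Since $r/\rho\in\mathcal S$ and $\omega\ge P$, Lemma 1 and (10) yield
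$$W(\mathcal S)\ge P(x/\rho,r/\rho)\ge\Big(\frac1\rho-\frac1{2\rho^2}\Big)W\ge\frac W{\rho+1}.$$

(ii) Join $v$ to $w$ by a link $e$ and by $N$ internally disjoint paths of $2N$ links each, all of capacity $1$. Then $l=2N^2+1$. At position $s\in\{0,\dots,2N\}$ of each path, counted from $v$, let $g=(s-N)/(3N)$. Then $Lg=B\delta^{(e)}$.

The vector $\varphi$ of Lemma 6 vanishes at positions $s\ge N$. Since $d_v=s$ for $s\le N$, the vector $r=Ld_v$ vanishes at positions $1,\dots,N-1$. At $v$ we have $\varphi_v=1/3$ and $r_v=-(N+1)$. Lemma 6 gives $W(\mathcal R)\ge(N+1)/3$ and $W(\mathcal S)\le4/3$. Finally, $(N+1)/4\ge\sqrt l/6$. ∎

**Remark 3.** In Theorem 3(ii), the set $\mathcal S$ may be chosen with full knowledge of the instance. By Lemma 3(b), it is enough that it guarantee $z\ge0$ for all $q\ge0$ under the demands of that one instance. Moreover, the equilibrium for $\mathcal R$ has $z>0$, so it remains a generalized equilibrium when the constraint $z\ge0$ is imposed on the SO as in [4]. The loss is thus caused by requiring the SO's convex action set to be independent of production.

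## VI. A case study: the square torus

An unbounded loss does not require an irregular network. Consider the torus $(\mathbb Z/N\mathbb Z)^2$, with $N$ even, $m=N^2$, and identical lines of capacity $1$ between nearest neighbors.

**Theorem 4.** There are absolute constants $\kappa_1,\kappa_2>0$ such that, on the square torus with $N$ even and large:

(i) some safe dispatch set $\mathcal S\subseteq\mathcal R$ satisfies $W(\mathcal R)\le\kappa_2\log m\cdot W(\mathcal S)$ for every affine instance;

(ii) for some affine instance with a common choke price, the equilibrium for $\mathcal R$ has $z>0$, and $W(\mathcal R)\ge\kappa_1\log m\cdot W(\mathcal S)$ for every safe dispatch set $\mathcal S\subseteq\mathcal R$.

*Proof.* We first recall the standard estimates for the Green function $G=L^\dagger\delta^{(0)}$. For a market $j=(j_1,j_2)$, let $|j_1|,|j_2|$ be the circular distances of its coordinates from $0$, and let $|j|=|j_1|\vee|j_2|$. Solving $LG=\delta^{(0)}-\mathbb 1/m$ by Fourier expansion in $j_2$ gives, for $0\le j_1\le N$,
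$$G(j)=\text{const}-\frac{j_1(N-j_1)}{2N^2}+\frac1N\sum_{\substack{-N/2<k\le N/2\\k\ne0}}\frac{\cosh\big(\alpha_k(N/2-j_1)\big)}{2\sinh\alpha_k\,\sinh(\alpha_kN/2)}\cos\frac{2\pi kj_2}N,\tag{11}$$
where $\sinh(\alpha_k/2)=|\sin(\pi k/N)|$. Thus $\alpha_k$ lies between two positive constant multiples of $|k|/N$.

A finite difference of order $s\in\{1,2\}$ of the $k$-th summand is $O(\alpha_k^{s-1}e^{-\alpha_k|j_1|})$, and that of the quadratic term is $O(N^{-s})$. This holds everywhere for $s=1$, and for $|j_1|\ge3$ when $s=2$. In particular, all first differences of $G$ are bounded, and hence so are all second differences. Summing over $k$ and using the symmetry of $G$ in its two coordinates, we find that every difference of order $s$ satisfies
$$|\nabla^sG(j)|=O\big((1+|j|)^{-s}\big),\qquad s=1,2.\tag{12}$$

(i) Each entry of $H=B'L^\dagger B$ is, up to sign, a second difference of $G$ at the displacement between two links. By (12), $\|H\|_\infty=O\big(\sum_j(1+|j|)^{-2}\big)=O(\log N)$. The claim follows from Theorem 3(i).

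(ii) Apply Lemma 6 to the link from $v=(0,0)$ to $(1,0)$, with $g(j)=G(j_1-1,j_2)-G(j_1,j_2)$. Since $d_v(j)=|j_1|+|j_2|$,
$$r_j=2\big([j_1=N/2]+[j_2=N/2]-[j_1=0]-[j_2=0]\big),$$
where brackets denote indicators. By (12), $\varphi_j=O(1/N)$ on the two lines $j_1=N/2$ and $j_2=N/2$. Hence
$$\varphi'(r\vee0)=O(1),\qquad -\varphi'r\ge2\sum_{j:\,j_2=0}\varphi_j-O(1).$$
Keep only the terms with $-N/2<j_1\le0$, and use $\varphi\ge-g$. The sum telescopes, and (11) gives
$$\sum_{j:\,j_2=0}\varphi_j\ge G(0,0)-G(N/2,0)\ge\frac1N\sum_{k\ne0}\frac{\tanh(\alpha_kN/4)}{2\sinh\alpha_k}=\Omega\Big(\sum_{k=1}^{N/2}\frac1k\Big).$$
Lemma 6 now yields $W(\mathcal R)=\Omega(\log N)$, while $W(\mathcal S)=O(1)$ for every safe $\mathcal S\subseteq\mathcal R$. ∎

## VII. Conclusion

With positive symmetric capacities, the non-negativity theorem of [1] can extend to DC load flow only on graphs whose blocks are cycles or complete graphs minus a matching. With identical affine demands, its violation can reach order $\sqrt m$, and no more. With identical lines and affine demands, restoring it through a fixed convex action set costs a worst-case welfare factor of order $\sqrt l$, and of order $\log m$ on the square torus. These results favor imposing $z\ge0$ explicitly in models of meshed power networks.

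We have not determined the best constants in Theorems 2(iii), 3, and 4. It also remains open whether the best safe dispatch set of a given network can be computed efficiently, and how the classification changes when some links are controllable.
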